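# THE DUAL REPRESENTATION OF MINI-BATCH RISK FORMS WITHOUT MEASURABLE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mini-batch risk form is the expected risk of a function under the empirical measure of $N$ independent observations. Dentcheva and Ruszczyński derived the dual representation of such forms, extended them to integrable functions, and described their subdifferentials, for a coherent and law invariant base form. We obtain these three statements from one short argument, which uses only the Hahn–Banach theorem and the duality between $\mathscr L_1$ and $\mathscr L_\infty$. It needs no measurable selection theorem, no interchange of maximization and expectation, and no weak compactness. It applies whenever the set of weights appearing in the original statement exists, in particular on every Polish data space with at least $N$ points. We show that on smaller spaces this set may fail to exist, and that the results hold there with a set depending on the sample.

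**Key words.** risk forms, mini-batch risk measures, dual representation, subdifferential, Hahn–Banach theorem

**MSC codes.** 90C15, 90C48, 49J52, 46A22

## 1. Introduction.

Duality describes a coherent measure of risk as the largest expected value over a family of probability measures [2, 15]. This description underlies optimality conditions and subgradient methods in risk-averse optimization, so it is important to know the family exactly. When the reference probability measure may vary, the appropriate object is a *risk form* [6], a functional $\varrho[Z,P]$ of both the cost and the measure.

In [7], Dentcheva and Ruszczyński evaluated a risk form at the empirical measure of a sample of size $N$, and called the expected result a *mini-batch risk form*. Related objectives appear in distributionally robust learning [11], and the construction has since been used in reinforcement learning [13, 16]. The central result of [7] is its Theorem 3.1, together with Corollary 3.2. It states that the mini-batch version of a coherent and law invariant form extends to all integrable functions, and that its dual measures arise by reweighting the sample with weights from a fixed subset of the simplex.

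The derivation in [7] applies Fenchel duality at each sample. It then selects a measurable maximizer by the theorems of Berge and of Kuratowski and Ryll-Nardzewski [10], and interchanges maximization and expectation. This produces a convex set of measures with the correct support function. To identify that set with the subdifferential, one must also prove that it is closed and apply a separation theorem, a step not carried out in [7]. Attainment of all maxima is not a substitute: the convex hull of two distinct unit disks retains both this property and convexity when an endpoint of a straight edge is deleted. Another route is to combine a chain rule with the subdifferential calculus for convex integrands [8, 14], but the proofs of that calculus also use measurable selection.

We proceed in the opposite direction. We take an arbitrary linear minorant of the mini-batch form, extend it to all integrable random vectors in $\mathbb R^N$, and read off the weights as the density of the extension. A density is measurable, so nothing has to be selected. The minorant was arbitrary, so no closure has to be taken.

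The idea of extending a dominated functional and then localizing the domination goes back to Strassen [17, Thm. 1]; an operator version appears in [8, Thm. 3.1]. Strassen's theorem concerns continuous sublinear functions on a separable Banach space. It does not apply directly here, because the space of bounded measurable functions is in general not separable, and point evaluations are in general not defined on $\mathscr L_1$. We use the idea but neither theorem. Our contribution is to apply it to the vector of sample values, where it replaces all the steps listed above.

In section 2 we state the two classical facts that we need and reduce the empirical risk to a function on $\mathbb R^N$, assuming that the data space has at least $N$ points. Section 3 proves the main result whenever this reduction is available. In section 4 we show that the original statement can fail on smaller spaces, and we prove a corrected version for them. We do not revisit the results of [7] on nonconvex compositions and transportation metrics.

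## 2. Definitions and preliminary facts.

Let $\mathfrak D$ be a Polish space, $\mathbb B(\mathfrak D)$ the space of bounded Borel functions on it, and $\mathscr P(\mathfrak D)$ the set of Borel probability measures. A risk form $\varrho:\mathbb B(\mathfrak D)\times\mathscr P(\mathfrak D)\to\mathbb R$ is *coherent* if every $\varrho[\,\cdot\,,P]$ is sublinear (convex and positively homogeneous), nondecreasing, and translation equivariant, that is, $\varrho[Z+c,P]=\varrho[Z,P]+c$ for constants $c$. It is *law invariant* if $\varrho[Z,P]$ depends only on the distribution $P\circ Z^{-1}$.

Fix $N\ge1$ and $P\in\mathscr P(\mathfrak D)$. The sample $D=(D^1,\dots,D^N)$ is the generic point of the probability space $(\mathfrak D^N,P^N)$, and $\mathbb E$ is the expectation on this space. The *mini-batch risk form* is

$$\varrho^{(N)}[Z,P]=\mathbb E\,\varrho\big[Z,P^{(N)}\big],\qquad P^{(N)}=\frac1N\sum_{j=1}^N\delta_{D^j}.\tag{2.1}$$

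We denote the vector of sample values by

$$TZ=\big(Z(D^1),\dots,Z(D^N)\big),$$

and we write $\mathscr Y=\mathscr L_1(\mathfrak D^N,P^N;\mathbb R^N)$, with the norm $\|Y\|=\mathbb E\sum_j|Y_j|$.

We use two textbook theorems [9, Thms. 5.6 and 6.15], the second applied to each coordinate.

**(HB)** *Let $p$ be a real-valued sublinear function on a real vector space. A linear functional defined on a subspace and bounded above by $p$ there has a linear extension to the whole space that is bounded above by $p$.*

**(R)** *Every continuous linear functional on $\mathscr Y$ has the form $Y\mapsto\mathbb E\langle\xi,Y\rangle$, with a bounded Borel function $\xi:\mathfrak D^N\to\mathbb R^N$.*

For a sublinear $p$, let $\partial p(x)$ be the set of all linear functionals $\ell$ such that $p(y)\ge p(x)+\ell(y-x)$ for all $y$. We do not require $\ell$ to be continuous. Then

$$\partial p(x)=\{\ell:\ \ell\le p,\ \ell(x)=p(x)\}\neq\emptyset.\tag{2.2}$$

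The equality follows by setting $y=0$ and $y=2x$. For nonemptiness, apply (HB) to the functional $tx\mapsto tp(x)$ on the span of $x$, which is bounded above by $p$ because $-p(x)\le p(-x)$. In particular,

$$p(x)=\max_{\ell\in\partial p(0)}\ell(x).\tag{2.3}$$

As in [7], we regard the empirical risk as a function of the sample values. The name below is borrowed from [16]; such functions are studied as risk estimators in [1].

**Definition 2.1.** *An* aggregator *of $\varrho$ for the batch size $N$ is a sublinear function $\Psi:\mathbb R^N\to\mathbb R$ such that*

$$\Psi(z)\le\max_j z_j\qquad\text{and}\qquad\varrho\big[Z,P^{(N)}\big]=\Psi(TZ)\tag{2.4}$$

*for all $z\in\mathbb R^N$, all $Z\in\mathbb B(\mathfrak D)$, and all samples.*

**Lemma 2.2.** *If $\varrho$ is coherent and law invariant, and $\mathfrak D$ has at least $N$ points, then $\varrho$ has an aggregator.*

*Proof.* Let $\mu$ be the uniform measure on distinct points $w_1,\dots,w_N$. For $z\in\mathbb R^N$, let $U_z$ be the function equal to $z_j$ at $w_j$ and to $z_1$ elsewhere, and put $\Psi(z)=\varrho[U_z,\mu]$. The map $z\mapsto U_z$ is linear and $U_z\le\max_jz_j$, so coherence shows that $\Psi$ is sublinear and $\Psi(z)\le\max_jz_j$. If $z=TZ$, then $U_z$ under $\mu$ and $Z$ under $P^{(N)}$ have the same distribution $\frac1N\sum_j\delta_{z_j}$. Law invariance gives the equation in (2.4). □

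Every aggregator satisfies

$$\Psi(z)-\Psi(y)\le\Psi(z-y)\le\max_j(z_j-y_j).\tag{2.5}$$

Using this inequality also with $y$ and $z$ exchanged, we see that $\Psi$ is continuous, nondecreasing, and translation equivariant, and that $|\Psi(z)|\le\sum_j|z_j|$. Define the set of weights

$$\mathscr A=\partial\Psi(0)=\big\{a\in\mathbb R^N:\ \langle a,z\rangle\le\Psi(z)\ \text{ for all } z\in\mathbb R^N\big\}.\tag{2.6}$$

It is closed and convex. The choices $z=-e_j$ and $z=\pm(1,\dots,1)$ show that it lies in the unit simplex. By (2.3), $\Psi$ is its support function, and thus

$$\varrho\big[Z,P^{(N)}\big]=\max_{a\in\mathscr A}\,\langle a,TZ\rangle.\tag{2.7}$$

The theorem in [7] is formulated in terms of a closed convex subset $\mathscr A^{(N)}$ of the simplex that satisfies (2.7). The support function of any such set is an aggregator, and (2.6) recovers the set from it. Assuming an aggregator therefore covers every case in which that formulation is defined.

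## 3. The dual representation and the subdifferential.

For a multifunction $H:\mathfrak D^N\rightrightarrows\mathbb R^N$, possibly constant, we write $\xi\lessdot H$ if $\xi:\mathfrak D^N\to\mathbb R^N$ is Borel and $\xi(D)\in H(D)$ almost surely. With every $\xi\lessdot\mathscr A$ we associate the measure $Q_\xi$ with the density

$$\frac{\mathrm dQ_\xi}{\mathrm dP}(v)=\sum_{j=1}^N\mathbb E\big[\xi_j\,\big|\,D^j=v\big],\qquad v\in\mathfrak D.\tag{3.1}$$

The summands are the functions $\Pi_j^{(N)}(\xi)$ of [7]. Since $\mathscr A$ lies in the simplex, this density takes values in $[0,N]$ and has integral one. Conditioning the $j$th term of the scalar product on $D^j$ gives

$$\mathbb E\langle\xi,TW\rangle=\int_{\mathfrak D}W\,\mathrm dQ_\xi,\qquad W\in\mathscr L_1(\mathfrak D,P).\tag{3.2}$$

We identify $Q_\xi$ with this linear functional of $W$.

**Theorem 3.1.** *Suppose $\varrho$ is coherent and law invariant and $\mathfrak D$ has at least $N$ points, or, more generally, suppose $\varrho$ has an aggregator. Denote the aggregator by $\Psi$, and let $\mathscr X$ be either $\mathbb B(\mathfrak D)$ or $\mathscr L_1(\mathfrak D,P)$. Then $r[Z]=\mathbb E\,\Psi(TZ)$ is a finite coherent measure of risk on $\mathscr X$, equal to $\varrho^{(N)}[Z,P]$ for bounded $Z$. Moreover,*

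$$\partial r[0]=\{Q_\xi:\ \xi\lessdot\mathscr A\},\tag{3.3}$$

*and*

$$r[Z]=\max_{Q\in\partial r[0]}\int_{\mathfrak D}Z\,\mathrm dQ,\qquad Z\in\mathscr X.\tag{3.4}$$

*Proof.* The functional $I(Y)=\mathbb E\,\Psi(Y)$ is sublinear on $\mathscr Y$, and $|I(Y)|\le\|Y\|$. Each $D^j$ has the distribution $P$, so $T$ maps $\mathscr X$ linearly into $\mathscr Y$. Hence $r=I\circ T$ is finite, and it inherits coherence from $\Psi$. By (2.4), it agrees with (2.1) on bounded functions.

If $\xi\lessdot\mathscr A$, then $\langle\xi,TW\rangle\le\Psi(TW)$ almost surely, and (3.2) yields $Q_\xi\in\partial r[0]$.

Conversely, let $\ell\le r$ be linear. If $TW=0$ in $\mathscr Y$, then $\pm\ell(W)\le I(0)=0$. Thus $L(TW)=\ell(W)$ defines a linear functional $L\le I$ on the subspace $T(\mathscr X)$. Extend it to $\mathscr Y$ by (HB). As $\pm L(Y)\le I(\pm Y)\le\|Y\|$, statement (R) provides a bounded Borel function $\xi$ such that

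$$\mathbb E\langle\xi,Y\rangle=L(Y)\le\mathbb E\,\Psi(Y),\qquad Y\in\mathscr Y.$$

Given $z\in\mathbb R^N$, take $Y=z$ on the event $\{\langle\xi,z\rangle>\Psi(z)\}$ and $Y=0$ elsewhere. The inequality shows that this event has probability zero. Therefore, almost surely, $\langle\xi,z\rangle\le\Psi(z)$ for all rational $z$, and by continuity for all $z$. This means that $\xi\lessdot\mathscr A$. By (3.2), $\ell(W)=L(TW)=\int W\,\mathrm dQ_\xi$, which proves (3.3).

Formula (3.4) is (2.3) with $p=r$. □

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for every $Z\in\mathscr X$,*

$$\partial r[Z]=\{Q_\xi:\ \xi\lessdot\hat H_Z\},\qquad\text{where}\quad\hat H_Z(D)=\operatorname*{Arg\,max}_{a\in\mathscr A}\ \sum_{j=1}^Na_jZ(D^j).$$

*Proof.* By (2.2), (3.2), and (3.3), the subgradients at $Z$ are the measures $Q_\xi$ with $\xi\lessdot\mathscr A$ and $\mathbb E[\Psi(TZ)-\langle\xi,TZ\rangle]=0$. Wherever $\xi(D)\in\mathscr A$, the integrand is nonnegative, and it vanishes exactly when $\xi(D)\in\hat H_Z(D)$. □

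The choice $\mathscr X=\mathbb B(\mathfrak D)$ gives [7, Thm. 3.1], and the choice $\mathscr X=\mathscr L_1(\mathfrak D,P)$ gives [7, Cor. 3.2]. Because $\ell$ was an arbitrary linear minorant, the proof also excludes subgradients that are merely finitely additive. Furthermore, (3.2) says that the random measure $\sum_j\xi_j\delta_{D^j}$ has the mean $Q_\xi$. Every subgradient is therefore the mean of a stochastic subgradient of the kind constructed in [7, sect. 4].

*Remark* 3.3. The sets above do not change if selectors must satisfy their inclusions at every sample. To see this, we use the classical Yosida approximation [5]. Let $s(z)$ be the element of least Euclidean norm in $\partial\Psi(z)$, and let $s_k(z)$ be the projection of $kz$ onto $\mathscr A$. Then $s_k$ is continuous, and $s_k(z)$ maximizes $\langle a,z\rangle-|a|^2/(2k)$ over $a\in\mathscr A$. Hence

$$0\le\Psi(z)-\langle s_k(z),z\rangle\le\frac{|s(z)|^2-|s_k(z)|^2}{2k}.$$

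Every cluster point of the bounded sequence $\{s_k(z)\}$ thus lies in $\partial\Psi(z)$ and has norm at most $|s(z)|$, so it equals $s(z)$. Consequently, $s=\lim_k s_k$ is Borel. Any $\xi\lessdot\hat H_Z$ can now be replaced by $s(TZ)$ on its exceptional null set, without changing $Q_\xi$. The case $Z=0$ covers $\xi\lessdot\mathscr A$.

The next example shows that the inclusion "$\subset$" in (3.3) contains a well-known theorem.

*Example* 3.4. The worst-case form $\varrho[Z,P]=\operatorname{ess\,sup}_PZ$ has the aggregator $\Psi(z)=\max_jz_j$, and $\mathscr A$ is the whole simplex. The measure $Q_\xi$ is the distribution of one observation picked from the sample, the $j$th being picked with probability $\xi_j(D)$. A probability measure $Q$ arises in this way if and only if

$$Q(B)\le1-\big(1-P(B)\big)^N\quad\text{for all Borel sets }B.$$

Indeed, the right-hand side is $r[\mathbb 1_B]$, so the condition is necessary. If it holds, apply it to $B=\{W>t\}$ for a bounded $W\ge0$ and integrate over $t\ge0$. This gives $\int W\,\mathrm dQ\le r[W]$, and translation extends the inequality to all bounded $W$. By (3.3), $Q=Q_\xi$ for some $\xi\lessdot\mathscr A$. This is Border's characterization of reduced-form auctions [4], in the case where the object is always allocated.

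## 4. Data spaces smaller than the batch.

In [7], a set satisfying (2.7) is asserted to exist on every Polish space. If $\mathfrak D$ has fewer than $N$ points, however, the vectors $TZ$ do not fill $\mathbb R^N$, and the assertion can fail. The following example is related to known anomalies of law invariance on spaces with unequal atoms [3, 12].

*Example* 4.1. Let $\mathfrak D=\{1,2\}$. Put $g(0)=0$, $g(1)=1$, and $g(t)=1-t$ for $0<t<1$, and define

$$\varrho[Z,P]=g\big(P\{1\}\big)Z(1)+g\big(P\{2\}\big)Z(2).$$

The two weights are nonnegative and add up to one, so $\varrho$ is coherent. It is law invariant, because $\varrho[Z,P]=\sum_{c\in\mathbb R}c\,g(P\{Z=c\})$. For $N=3$, $P\{1\}=2/3$, and $Z=\mathbb 1_{\{1\}}$, we have

$$\varrho^{(3)}[Z,P]=\frac8{27}\,g(1)+\frac{12}{27}\,g\Big(\frac23\Big)+\frac6{27}\,g\Big(\frac13\Big)=\frac{16}{27}<\frac23=\int Z\,\mathrm dP.$$

On the other hand, a constant selector of any nonempty subset of the simplex gives $Q_\xi=P$. Hence (3.3) and (3.4) cannot both hold with a fixed subset of the simplex.

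The remedy is to let the set of weights depend on the sample. For a sample $D$ and $z\in\mathbb R^N$, let $U_{D,z}(v)$ be the average of the numbers $z_j$ over the indices with $D^j=v$, and let $U_{D,z}(v)=z_1$ if there are no such indices. Set

$$\Psi_D(z)=\varrho\big[U_{D,z},P^{(N)}\big],\qquad\mathscr A_D=\partial\Psi_D(0).$$

**Theorem 4.2.** *Suppose $\mathfrak D$ is finite and $\varrho$ is coherent and law invariant. Then, for every $N\ge1$, the conclusions of Theorem 3.1 and Corollary 3.2 hold with $\Psi_D$ and $\mathscr A_D$ in place of $\Psi$ and $\mathscr A$.*

*Proof.* The map $z\mapsto U_{D,z}$ is linear and $U_{D,z}\le\max_jz_j$. Thus $\Psi_D$ is sublinear and $\Psi_D(z)\le\max_jz_j$. If $z=TZ$, then $U_{D,z}=Z$ at all sample points, and law invariance gives $\Psi_D(TZ)=\varrho[Z,P^{(N)}]$. Relations (2.4)–(2.7) therefore hold at each sample. All functions of the sample are measurable, because $\mathfrak D^N$ is finite. The proofs of Theorem 3.1 and Corollary 3.2 use the properties of $\Psi$ at one sample at a time, so they apply without change. □

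## 5. Conclusions.

A mini-batch risk form with an aggregator is the restriction of the functional $Y\mapsto\mathbb E\,\Psi(Y)$ to the vectors of sample values. Its subgradients extend to all integrable random vectors, and the densities of these extensions are the sample weights. This one observation yields the dual representation and the full subdifferential, for bounded and integrable functions alike. For coherent and law invariant forms, the argument covers every Polish data space and every batch size, provided that the set of weights may depend on the sample when the space has fewer than $N$ points.
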